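# Sharp Conditions for Universal Barrier Gains under Earliest Switching Between Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbosa, Lindemann, Dimarogonas and Tumova steer a Lagrangian system through overlapping ellipsoids by switching between quadratic programs (QPs). Their barrier gains are selected once the initial state is known. We determine when one choice of gains can serve every ellipsoid and every entry speed. The system is fully actuated, inputs are unbounded, and a motion arriving from outside the next ellipsoid switches at the first permitted instant.

For second-order systems, such universal gains are exactly those whose overshoot constant $\Theta$, defined by a planar differential equation, is at most one. This excludes every second gain of at most quadratic growth. If $\Theta>1$ and the dimension is at least two, every controller without look-ahead that obeys the barrier constraint fails on a plan with at most three ellipsoids. If $\Theta<1$ and the first gain is concave, a QP without relaxation, built on a quadratic Lyapunov function adapted to the ellipsoid, handles all entry velocities. For systems of any order $m\ge2$ we give integral tests that are necessary, and are sufficient after multiplying the gains by a large constant. For gains growing like $s^{d_j}$, the tests read $d_2,\dots,d_{m-1}>2$ and $d_m>1+1/(d_2\cdots d_{m-1})$.

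## I. INTRODUCTION

A navigation system is easiest to assemble when its layers can be designed separately. The planner covers a route with obstacle-free regions, and the feedback layer takes the robot from each region to the next. Ideally the safety constraint of the feedback layer is tuned once, before any route is known.

Barbosa et al. [1] give such an architecture for Lagrangian systems. Each region is an ellipsoid with a second-order Control Barrier Function (CBF), and each waypoint has a quadratic Control Lyapunov Function (CLF). A QP enforces both without relaxation, and a switch is permitted once the state belongs to the next safe set. Their feasibility theorem selects the barrier gains after the initial state. Their simulations use cubic gains and pass from large ellipsoids into small ones, where the speed is high relative to the size of the region. The goal of this work is to find out how far the dependence of the gains on the state at the switch can be removed.

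Several papers have studied the weakness of high-order CBFs [2], [3] on bounded sets. In [1, Lemma 1], the constraint is shown to be infeasible at the center of the ellipsoid at high speed, and [4] gives a related obstruction. In [5], a one-dimensional example exhibits finite escape under the QP controller, and a different barrier is proposed. In [6], the barrier is truncated near its singular points, which gives a locally Lipschitz controller and safety for as long as solutions exist. These results show that the constraint can fail somewhere in the safe set, or they modify it. They do not determine whether a switch can lead to failure.

Other approaches avoid the question. The decay rate becomes a decision variable in [7], and also in [8], which treats unions of balls under a speed limit. Feasibility is verified for given regions in [9] and for given waypoints in [10]. Sequential composition [11] postpones each switch until the state is in the domain of the next controller.

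Our approach starts from a side effect of the barrier constraint: it limits how quickly *inward* motion may be braked. After a fast entry it can therefore require the barrier to rise above its own maximum, which no input achieves. Under full actuation, unbounded inputs and earliest switching, we prove three results.

1. For every order, integral tests decide, up to a constant factor in the gains, whether this can happen at a switch (Theorem 1).
2. For order two, the exact threshold is $\Theta\le1$. Above it, in dimension at least two, three ellipsoids defeat every controller without look-ahead (Theorem 2).
3. For $\Theta<1$ and a concave first gain, a QP of the form used in [1] handles every entry velocity (Theorem 3).

In contrast with the example in [5], the lower bounds cover all inputs that respect the constraint, and they survive the truncation of [6]. Linear gains are never universal, whereas large cubic gains are universal at every order.

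Some of the tools are classical. The comparison cascade appears in [6]. The integral $\int^\infty s/\alpha(s)\,ds$ is the one in Nagumo's growth condition [12], and the overshoot is a form of peaking [13]. The interval-halving estimate comes from input-to-state stability [14]. The variable $z$ in Sec. IV-D is the usual sliding variable, also used in [8].

## II. Preliminaries

A *gain* is a $C^\infty$ increasing bijection $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$. Primes denote derivatives and $|\cdot|$ is the Euclidean norm. Proofs are collected in the appendix.

For $m\ge2$ we consider
$$p^{(m)}=f(X)+g(X)u,\qquad X=(p,\dot p,\dots,p^{(m-1)}),\tag{1}$$
where $p,u\in\mathbb R^n$, the maps $f,g$ are locally Lipschitz, and $g$ is invertible. The Lagrangian systems of [1] are the case $m=2$. A *motion* is a curve $p(t)$ with $p^{(m-1)}$ locally Lipschitz. Every motion solves (1) for a locally bounded input.

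An ellipsoid is a set $\mathcal C=\{h\ge0\}$, where
$$h(p)=1-|y|^2,\qquad y=A^{1/2}(p-p_c),\qquad A\succ0.\tag{2}$$

### A. Path Plan

A *plan* consists of waypoints $\mathbf x_0,\dots,\mathbf x_N$ and obstacle-free ellipsoids $\mathcal C_1,\dots,\mathcal C_N$, with $\mathbf x_{i-1},\mathbf x_i\in\mathrm{Int}(\mathcal C_i)$. The system starts at rest at $\mathbf x_0$. During *leg* $i$ it must stay in $\mathcal C_i$ while being steered toward rest at $\mathbf x_i$.

### B. Control Lyapunov Functions

For $m=2$, convergence to a waypoint $\mathbf x$ is imposed through $\dot V\le-W$. Here $V$ is a positive definite quadratic form in $(p-\mathbf x,\dot p)$, and $W$ is continuous and positive definite in the same variables.

### C. Control Barrier Functions

Given gains $\alpha_1,\dots,\alpha_m$, define
$$\psi_0=h,\qquad \psi_j=\dot\psi_{j-1}+\alpha_j(\psi_{j-1}),\quad 1\le j\le m.\tag{3}$$
The functions $\psi_0,\dots,\psi_{m-1}$ depend only on $X$, and the *safe set* is $\mathcal S=\{\psi_0,\dots,\psi_{m-1}\ge0\}$. A motion is *admissible* if it starts in $\mathcal S$ and satisfies $\psi_m\ge0$ almost everywhere. Admissible motions remain in $\mathcal S$, by the comparison fact (F1) in the appendix.

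For $m=2$, the controller of [1] is
$$u(X)=\arg\min_u\ \tfrac12u^TH(X)u\quad\text{s.t.}\quad \dot V\le-W,\quad \psi_2\ge0,\tag{4}$$
where $H$ is positive definite. We take $H$ to be continuous.

## III. Problem Formulation

The mechanism of [1] permits a switch to leg $i+1$ whenever the state lies in $\mathcal S_{i+1}$. We study *earliest switching*, in which the switch occurs at the first such instant. Any guarantee for all permitted switches must cover this case.

**Definition 1 (Handover state).** A state $X_1\in\mathcal S$ is a *handover state* if some motion on an interval $[t_0,t_1]$ has $p(t_0)\notin\mathcal C$, $X(t)\notin\mathcal S$ for $t<t_1$, and $X(t_1)=X_1$.

Every state of $\mathcal S$ with $h=0$ and $\dot h>0$ is a handover state. For $m=2$, all handover states have $h=0$, because $\dot h\ge0$ at first contact with $\mathcal C$. For $m\ge3$, a handover can take place in the interior.

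**Definition 2 (Universal gains).** The gains are *universal* if, for every ellipsoid, every handover state and every $\mathbf x\in\mathrm{Int}(\mathcal C)$, some admissible motion on $[0,\infty)$ starts at that state and has $X(t)\to(\mathbf x,0,\dots,0)$.

With universal gains, a plan can be completed one leg at a time, provided each leg begins outside the next ellipsoid. This proviso holds, for instance, if
$$\mathbf x_0\notin\mathcal C_2\quad\text{and}\quad\mathcal C_{i-1}\cap\mathcal C_{i+1}=\emptyset\ \text{ for }1<i<N.\tag{5}$$

**Problem 1.** Determine which gains are universal, and whether the QP (4) can generate the required motions.

## IV. Solution

We first reduce the question to a cascade of scalar equations. We then find the growth that the gains need at each order, and the exact threshold at order two. Finally we construct the QP.

### A. The peak forced by a barrier

Consider (3) with equality in the barrier constraint:
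$$\dot\eta_{j-1}=\eta_j-\alpha_j(\eta_{j-1}),\quad 1\le j\le m,\qquad \eta_m\equiv0.\tag{6}$$
The *peak* of an initial vector $(\eta_0,\dots,\eta_{m-1})$ is $\Omega=\sup_{t\ge0}\eta_0(t)$. We write $\Omega(X)$ for the peak of $(\psi_0(X),\dots,\psi_{m-1}(X))$.

**Lemma 1.** *Let $X\in\mathcal S$.*

*(a) If $\Omega(X)>1$, there is $T<\infty$ such that no admissible motion from $X$, or from a sufficiently close state, is defined on $[0,T]$.*

*(b) If $\Omega(X)<1$, then for each $\mathbf x\in\mathrm{Int}(\mathcal C)$ some admissible motion from $X$ converges to rest at $\mathbf x$.*

**Example 1.** Let $m=2$ and $\alpha_1(s)=\alpha_2(s)=ks$. From $(0,L)$ we get $\eta_0(t)=Lt\exp(-kt)$, whose peak is $(L/k)\exp(-1)$. Entering along a semi-axis of length $w$ at speed $v$ gives $L=2v/w$. For $k=1\,\mathrm s^{-1}$ and $w=0.25$ m, such an entry faster than $0.34$ m/s makes the constraint impossible to maintain, however strong the actuators are.

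### B. Growth of universal gains

Put $\Gamma_l=\alpha_{l-1}\circ\dots\circ\alpha_2$ for $3\le l\le m$, and let $\Gamma_2$ be the identity. The two tests are
$$\int_1^\infty\frac{s\,ds}{\alpha_j(s)}<\infty\qquad\text{for }2\le j\le m-1,\tag{7}$$
$$\int_1^\infty\frac{\Gamma_m^{-1}(s)\,ds}{\alpha_m(s)}<\infty.\tag{8}$$

**Theorem 1.** *Let $m\ge2$ and $n\ge1$.*

*(a) If (7) or (8) fails, some handover state has $\Omega>1$. Hence the gains are not universal.*

*(b) If both hold, then $(k\alpha_1,\dots,k\alpha_m)$ is universal for all sufficiently large $k$.*

For $m=2$, the only test is $\int_1^\infty s/\alpha_2(s)\,ds<\infty$. Growth like $s^2\log s$ is too slow, and growth like $s^2\log^2s$ is enough. Substituting powers into (7) and (8) gives the following.

**Corollary 1.** *Suppose that $d_j>0$ and that $\alpha_j(s)/s^{d_j}$ lies between two positive constants for large $s$. Some positive multiples of the gains are universal if and only if*
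$$d_2,\dots,d_{m-1}>2\qquad\text{and}\qquad d_m>1+\frac1{d_2\cdots d_{m-1}},$$
*where an empty product equals one.*

The tests (7) with $j\ge3$ have a different origin from the others. When one of them fails, an oscillating motion can advance almost to the center of the ellipsoid without ever entering $\mathcal S$, and be handed over there.

### C. The exact threshold for Lagrangian systems

For $m=2$, define the *overshoot constant*
$$\Theta=\sup_{L>0}\Omega(0,L)\in(0,\infty].$$
It depends only on the two gains.

A *controller without look-ahead* is a deterministic rule that, at the start of leg $i$, supplies an admissible motion converging to rest at $\mathbf x_i$. This motion is followed until the switch. The rule may use the whole past, $\mathcal C_i$ and $\mathbf x_i$, but no information about later legs. It *fails* if, on some leg, it supplies no such motion.

**Theorem 2.** *Let $m=2$.*

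*(a) The gains are universal if and only if $\Theta\le1$.*

*(b) If $\Theta>1$ and $n\ge2$, then under earliest switching every controller without look-ahead fails on some plan with at most three legs. The plan starts from rest, and each leg begins outside the next ellipsoid.*

In particular, moving slowly on every leg does not avoid the obstruction.

**Remark 1.** Lemma 1(a) uses only the bound $h\le1$. It therefore applies to the truncated barriers of [6], which saturate at one and have nonzero gradient on $\partial\mathcal C$. If $\Theta>1$, any feedback that is locally Lipschitz near the safe set and satisfies that constraint has finite escape time after a fast enough entry. This is consistent with [6], where safety is asserted on the maximal interval of existence.

### D. A valid CLF and QP

Let $m=2$ and $\Theta<1$, and fix $r_0\in(0,\sqrt{1-\Theta})$. Let $y_*$ be the waypoint $\mathbf x$ in the coordinates (2). For $\kappa>0$ put
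$$e=y-y_*,\qquad z=\dot y+\kappa e,\qquad r=|y|,\qquad s=|z|.$$
Then $\psi_2=\ddot h+F(h,\dot h)$, where
$$F(h,q)=\alpha_1'(h)\,q+\alpha_2(q+\alpha_1(h)).$$
Define
$$b=F\big(h,\ 2rs+2\kappa y^Te\big)-2(s+\kappa|e|)^2,\qquad B=\frac{b}{2\max\{r,r_0\}}-2\kappa s,$$
$$V=\tfrac12s^2+\tfrac12\kappa^2|e|^2,\qquad W=\tfrac12\kappa^3|e|^2+s\max\{B,\kappa s\}.\tag{9}$$
In the notation of [1], this CLF has blocks $P_1=2\kappa^2A$, $P_2=-\kappa A$ and $P_3=A$. For $r\ge r_0$, the quantity $B$ is slightly less than the hardest braking that the barrier allows toward the center. The rate $W$ demands this much braking in every direction.

**Theorem 3.** *Let $m=2$ and $\Theta<1$, and let $\alpha_1$ be concave on $[0,1]$. For every ellipsoid and every $\mathbf x\in\mathrm{Int}(\mathcal C)$, there are $\kappa>0$ and a closed set $\mathcal D\subset\mathcal S$ with the following properties. The constant $\kappa$ depends only on the gains, $r_0$ and $h(\mathbf x)$.*

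*(a) The set $\mathcal D$ contains all handover states and all states at rest in $\mathcal C$.*

*(b) With $V$ and $W$ from (9), the QP (4) is strictly feasible on $\mathcal D\setminus\{(\mathbf x,0)\}$.*

*(c) Closed-loop solutions exist from every point of $\mathcal D\setminus\{(\mathbf x,0)\}$. Each maximal solution stays in $\mathcal D$ and satisfies $V(t)\le V(0)\exp(-\kappa t)$. It either exists for all time or reaches $(\mathbf x,0)$ in finite time.*

At $(\mathbf x,0)$, the input $u=-g^{-1}f$ holds the system and meets both constraints. Each leg converges to an interior point of the next ellipsoid, so it ends in finite time. Under (5) it ends at a handover state. This gives the following.

**Corollary 2.** *Under the hypotheses of Theorem 3, these QPs with earliest switching safely complete every plan satisfying (5). The same two gains serve all such plans and all systems (1) of order two.*

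The CLF (9) depends on the shape of the ellipsoid, whereas [1] translates one CLF from waypoint to waypoint. Some dependence is necessary.

**Lemma 2.** *Let $m=2$ and $n\ge2$. Fix any gains and any positive definite quadratic form $V$ in $(p-\mathbf x,\dot p)$. There are an ellipsoid centered at $\mathbf x$ and a handover state at which no input gives both $\dot V\le0$ and $\psi_2\ge0$.*

### E. Discussion

The lower bounds concern gains fixed in advance. They do not apply to a controller that retunes at each switch or waits until the speed is low. They also do not contradict [1, Theorem 1], which has the opposite order of quantifiers and is not used here.

For $m\ge3$, Theorem 1(b) provides admissible motions but no QP. Theorem 1(a) allows arbitrary incoming motions, and we realize the obstruction along an actual plan only for $m=2$. Theorem 3 leaves open whether a QP attains the case $\Theta=1$, or the case of a nonconcave first gain.

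## V. Case Studies

We evaluate the conditions analytically for two families of gains.

The first is $m=2$ with $\alpha_1(s)=k_1s^d$ and $\alpha_2(s)=k_2s^3$, where $d\in\{1,3\}$. The simulations of [1] use $d=3$. In the variable $\sigma=1/(k_2\eta_1)$, the cascade becomes
$$\frac{d\eta_0}{d\sigma}=1-k_1k_2\,\sigma\,\eta_0^d,$$
with $\eta_0=0$ at $\sigma=1/(k_2L)$. Letting $L\to\infty$ and rescaling gives
$$\Theta=Y_d\,(k_1k_2)^{-1/(d+1)},$$
where $Y_d$ is the maximum of the solution of $Y'=1-\tau Y^d$, $Y(0)=0$. These gains are therefore universal exactly when $k_1k_2\ge Y_d^{d+1}$.

At the maximum, $\tau Y^d=1$ and $Y<\tau$, so $Y_d<1$. Thus $k_1k_2\ge1$ suffices for both values of $d$. For $d=1$, the constant $Y_1$ is $\sqrt2$ times the maximum of Dawson's integral, and $Y_1^2\approx0.585$. In that case Theorem 3 applies whenever $k_1k_2>Y_1^2$, and Theorem 2(b) applies whenever $k_1k_2<Y_1^2$ and $n\ge2$.

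The second family has $m=4$. If $d_2=d_3=3$, the condition on the last gain is $d_4>10/9$. The exponents $(d_2,d_3,d_4)=(3,2,3)$ are never universal. Yet the last step in the proof of Theorem 1(b) still applies to them. For large multiples of these gains, it shows that every state of $\mathcal S$ with $h=0$ has $\Omega<1$. A test restricted to the boundary of the ellipsoid would therefore miss the failure.

## VI. Conclusion

For fully actuated systems with unbounded inputs and earliest switching, we determined when barrier gains can be fixed independently of the ellipsoid and the entry state. The answer is exact at order two, and exact up to a constant factor in the gains at every order. At order two, strictly below the threshold and with a concave first gain, a QP without relaxation suffices. Bounded inputs and a QP for higher orders remain open.

## APPENDIX

We use three facts about the scalar equation $\dot x=\varphi(t)-\alpha(x)$, where $\alpha$ is a gain.

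- **(F1)** The value $x(t)$ is nondecreasing in $x(0)$ and in $\varphi$. The increase is strict if $x(0)$ increases strictly, or if $\varphi$ does so on a subinterval of $[0,t]$.
- **(F2)** Two solutions satisfy $|x(t)-\tilde x(t)|\le|x(0)-\tilde x(0)|+2\max_{\tau\le t}\big|\int_0^\tau(\varphi-\tilde\varphi)\big|$.
- **(F3)** If $\varphi(t)\to c$, then $x(t)\to\alpha^{-1}(c)$.

Indeed, $\Delta=x-\tilde x$ solves $\dot\Delta=\varphi-\tilde\varphi-\lambda(t)\Delta$ with $\lambda\ge0$ locally bounded. Variation of constants gives (F1), and integration by parts then gives (F2). Fact (F3) follows by comparison with constant inputs.

Any smooth function $\psi_0(t)<1$ is realized by the motion $y=\sqrt{1-\psi_0}\,\omega$, with $\omega$ a fixed unit vector. Throughout, $\chi$ is a smooth nondecreasing function that vanishes exactly on $(-\infty,0]$ and equals one on $[1,\infty)$.

### Proof of Lemma 1

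(a) Choose $T$ with $\eta_0(T)>1$. This inequality persists for nearby initial vectors. Applying (F1) from $j=m$ down to $j=1$ shows that an admissible motion has $h\ge\eta_0$. At time $T$ this contradicts $h\le1$.

(b) Let $c_0=1/2$ and $c_j=\alpha_j(c_{j-1})$. Follow (6) until $\eta_j\le c_j$ for all $j<m$, which happens by (F3). From then on use the input $\eta_m=c_m$. By (F1), $\eta_0<1$ at all times, and by (F3), $\eta_j\to c_j$. The first $m$ derivatives of $\eta_0$ are continuous functions of $(\eta_0,\dots,\eta_m)$ that vanish at this equilibrium, so they tend to zero.

Let $\hat y(t)$ be the Taylor polynomial determined by $X$. Since $h<1$ at $X$, we have $\hat y(0)\ne0$. Choose a smooth, eventually constant unit vector $\omega(t)$ that equals $\hat y/|\hat y|$ near $t=0$. Then $y=\sqrt{1-\eta_0}\,\omega$ is an admissible motion from $X$. It tends to an interior point $y_1$, and its first $m$ derivatives tend to zero.

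Let $y_*$ represent $\mathbf x$. The quantity $\psi_m$ is a continuous function of $(y,\dots,y^{(m)})$. It is positive when $y$ lies on the segment $[y_1,y_*]$ and all the derivatives vanish, and hence on a neighborhood of that compact set. For large $T$ and small $\varepsilon$, the motion
$$y(t)+\chi(\varepsilon(t-T))\,(y_*-y_1)$$
stays in this neighborhood for $t\ge T$. It is therefore admissible, and it converges to rest at $y_*$. ∎

### Proof of Theorem 1(a)

**Case 1: (8) fails, or (7) fails for $j=2$.** Then $\int_1^\infty\Gamma_l^{-1}/\alpha_l=\infty$ for $l=m$ or $l=2$. Let $\zeta_{l-1}$ solve $\dot\zeta=-\alpha_l(\zeta)$ from $L>0$. Put $\zeta_{i-1}=\alpha_i^{-1}(\zeta_i)$ for $2\le i<l$, so that $\zeta_1=\Gamma_l^{-1}(\zeta_{l-1})$. All these functions decrease.

Take a state with $\psi_0=0$, with $\psi_i=\zeta_i(0)$ for $1\le i<l$, and with the remaining $\psi_i$ zero. It is a handover state, since $\dot h>0$. Its cascade has $\eta_{l-1}=\zeta_{l-1}$. If $\eta_i\ge\zeta_i$, then $\eta_{i-1}$ increases whenever it is below the decreasing function $\zeta_{i-1}$, so it never falls below it. By induction, $\eta_1\ge\zeta_1$.

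Suppose that $\eta_0\le1$ at all times. Then $\dot\eta_0\ge\zeta_1/2$ as long as $\zeta_1\ge2\alpha_1(1)$. Integrating and changing variables gives
$$1\ge\frac12\int_{\Gamma_l(2\alpha_1(1))}^L\frac{\Gamma_l^{-1}(s)}{\alpha_l(s)}\,ds,$$
which is false for large $L$.

**Case 2: (7) fails for some $3\le j\le m-1$.** We prescribe $\varphi=\psi_{j-2}$, which determines all higher $\psi_i$. Put $c_0=2$, $c_i=\alpha_i(c_{i-1})$ and $Y=4c_{j-2}+2$.

*A periodic signal.* Solve
$$\dot\varphi=\xi-\alpha_{j-1}(\varphi),\qquad \dot\xi=\psi_j-\alpha_j(\xi),\qquad(\varphi,\xi)(0)=(0,L),$$
first with $\psi_j=-1$. Fix $\Lambda\ge2\alpha_{j-1}(Y)$. While $\xi\ge\Lambda$ and $\varphi\le Y$, we have $\dot\varphi\ge\xi/2$. Also $\int^\infty s\,ds/(1+\alpha_j(s))=\infty$. So, for large $L$, $\varphi$ reaches $Y$ before $\xi$ falls to $\Lambda$, at a time $\tau_0\le2Y/\Lambda$. On $[0,\tau_0]$ the derivative $\dot\varphi$ decreases, which gives
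$$\int_0^{\tau_0}\varphi\ge Y\tau_0/2,\qquad \dot\varphi(\tau_0)\le Y/\tau_0.$$

Continue with $\psi_j=-1-\mu\chi(t-\tau_0)$, where $\mu>0$. Then $\xi\le\xi(\tau_0)$, so $\dot\varphi\le Y/\tau_0$ whenever $\varphi\ge Y$. Hence $\varphi\le2Y$ up to time $3\tau_0/2$. As $\mu\to\infty$, $\xi\to-\infty$ uniformly on $[5\tau_0/4,3\tau_0/2]$. For large $\mu$, therefore, $\varphi$ first reaches $-1/2$ at a time $\tau_1\le3\tau_0/2$.

Let $\tau=2\tau_0$. The initial solution is negative just before time zero. We can thus continue $\varphi$ on $[\tau_1,\tau)$, with values in $[-1,0)$, so that its $\tau$-periodic extension is smooth. This signal has four properties:

- At each time, $\varphi<0$ or $\psi_j<0$. Hence the state is outside $\mathcal S$.
- It satisfies $-1\le\varphi\le2Y$.
- Its mean $\bar\varphi$ is at least $Y/4-1/2=c_{j-2}$.
- Its period is at most $4Y/\Lambda$, which can be made arbitrarily small.

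*Advance toward the center.* Drive the lower equations of (3) by $\varphi$, starting from $\psi_0=-1$ and $\psi_i=c_i$ for $1\le i\le j-3$. With the constant input $c_{j-2}$, these $\psi_i$ would stay constant, and $\psi_0$ would reach $3/2$ at some time $T$. The constant input $\bar\varphi$ gives values at least as large, by (F1). Replacing $\bar\varphi$ by $\varphi$ changes them by $O(\tau)$ on $[0,T]$, by (F2).

For small $\tau$, it follows that $\psi_1,\dots,\psi_{j-3}>0$ on $[0,T]$, and that $\psi_0$ first reaches one at some $t_*<T$. Let $t_1$ be the last multiple of $\tau$ strictly before $t_*$. Since $\dot\psi_0$ is bounded independently of $\tau$, we have $0<\psi_0(t_1)<1$ for small $\tau$.

*The handover.* Start (6) at time $t_1$ from
$$\Psi=\big(\psi_0(t_1),\dots,\psi_{j-3}(t_1),\,0,\,L,\,0,\dots,0\big).$$
Then $\eta_j\equiv0$. On $(t_1,t_1+\tau_1]$ we have $\eta_{j-2}>\varphi$ by (F1). On $(t_1+\tau_1,t_1+\tau)$ we have $\eta_{j-2}\ge0>\varphi$. By (F1) again, $\eta_0(t_*)>1$. So $\Psi$ and all nearby vectors have peak greater than one.

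Both $\varphi$ and the backward extension of $\eta_{j-2}$ vanish at $t_1$ with slope $L$, so both are negative just before $t_1$. On $[t_1-\varepsilon,t_1]$, pass from the first to the second by a smooth convex combination, completed before $t_1$. The signal stays negative on $[t_1-\varepsilon,t_1)$, and the lower variables change by $O(\varepsilon)$. For small $\varepsilon$, we still have $\psi_0<1$ on $[0,t_1]$, so the signal is realized by a motion. This motion first enters $\mathcal S$ at $t_1$, with a vector close to $\Psi$. ∎

### Proof of Theorem 1(b)

Here $\psi_j$ and $\eta_j$ are formed with the gains $k\alpha_j$. Every requirement that $k$ be large depends only on $\alpha_1,\dots,\alpha_m$.

Call $U:(0,\infty)\to[0,\infty)$ a *pulse* if it is nonincreasing, integrable near zero, and tends to zero at infinity. Finite maxima and time rescalings of pulses are pulses. The inequality
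$$\int_{s/2}^s\frac{\sigma\,d\sigma}{\alpha_j(\sigma)}\ge\frac{3s^2}{8\alpha_j(s)}\tag{10}$$
shows that (7) forces $\alpha_j(s)/s^2\to\infty$. Hence $\alpha_j^{-1}\circ U$ is a pulse whenever $U$ is one and $2\le j\le m-1$.

For $2\le j\le m$, define $\rho_j(t)$ by $\int_{\rho_j(t)}^\infty ds/\alpha_j(s)=t$. This is well defined for all $t>0$, because the integral converges at infinity and diverges at zero. The function $\rho_j$ solves $\dot\rho=-\alpha_j(\rho)$. By a change of variables, (7) says that $\rho_2,\dots,\rho_{m-1}$ are pulses, and (8) says that $\Gamma_m^{-1}\circ\rho_m$ is a pulse.

*Two estimates.* Let $U\ge0$ be nonincreasing, and suppose that
$$\dot x\le\max\{1,U(kt)\}-k\alpha_j(x)\qquad\text{for }t>0.$$
Above the level $\alpha_j^{-1}(1/k)$ we have $\dot x\le(U(kt)-1)_+$. If $U$ is a pulse, this gives
$$x(t)\le\max\{x(0),\alpha_j^{-1}(1/k)\}+\frac1k\int_0^\infty(U-1)_+ .\tag{11}$$
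Next let $j\ge2$, $k\ge2$ and $\alpha_j^{-1}(2/k)\le1$. Then, whatever $x(0)$ is,
$$x(t)\le\max\{1,(\mathcal T_jU)(kt)\},\qquad(\mathcal T_jU)(t):=\max\{\rho_j(t/4),\ \alpha_j^{-1}(U(t/2))\}.\tag{12}$$
To see this, put $K=\max\{1,U(kt/2)\}$. On $[t/2,t]$ we have $\dot x\le-\frac k2\alpha_j(x)$ whenever $x\ge\alpha_j^{-1}(2K/k)$. So $x(t)$ is at most the larger of that level and $\rho_j(kt/4)$.

*Before the handover.* Define pulses by $U_{m-1}=0$ and $U_j=\mathcal T_{j+1}U_{j+1}$ for $1\le j\le m-2$. We claim that, for large $k$, for $1\le j\le m-1$, and along any motion,
$$\min_{j\le i<m}\psi_i\le0\ \text{ on }[t_0,t]\quad\Longrightarrow\quad\psi_j(t)\le\max\{1,U_j(k(t-t_0))\}.\tag{13}$$
This is clear for $j=m-1$. Assume it for $j+1$, and suppose that $\psi_j(t)>0$. Let $(t',t]$ be the largest subinterval of $(t_0,t]$ ending at $t$ on which $\psi_j>0$. By continuity, the hypothesis of (13) for $j+1$ holds on $[t',t]$. So both estimates apply to $x=\psi_j$, with gain index $j+1$, pulse $U_{j+1}$ and initial time $t'$.

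If $\psi_j(t')=0$, then (11) gives $\psi_j(t)\le1/4$ for large $k$. Otherwise $t'=t_0$, and (12) gives (13). This proves the claim.

Now apply the same argument with $j=0$ to a motion that ends in a handover state. It has $\min_{i<m}\psi_i\le0$ throughout, and $\psi_0(t_0)<0$. Only the first alternative can occur. Hence every handover state has $\psi_0\le1/4$.

*After the handover.* Apply (12) to the cascade for $j=m,\dots,2$. For every initial vector,
$$\eta_1(t)\le\max\{1,U(kt)\},\qquad U=\mathcal T_2\cdots\mathcal T_m0.$$
The function $U$ is the maximum of time rescalings of $\Gamma_l^{-1}\circ\rho_l$ for $2\le l\le m$, so it is a pulse. By (11), $\eta_0(0)\le1/4$ implies $\Omega\le1/2$ for large $k$. Lemma 1(b) completes the proof. ∎

### Proof of Theorem 2

(a) For $L>0$, the solution $\eta_0$ from $(0,L)$ is initially increasing and tends to zero. Its peak is therefore attained at a positive time. By (F1), $\Omega(0,L)$ is strictly increasing in $L$. If $\Theta\le1$, every handover state thus has $\Omega<1$. If $\Theta>1$, every handover state with large enough $\dot h$ has $\Omega>1$. Apply Lemma 1.

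(b) Take any first leg with $\mathbf x_0\ne\mathbf x_1$. If the controller fails on the first or second leg below, we are done.

Along the first motion, $|p(t)-\mathbf x_1|^2$ is $C^1$ and tends to zero. By Sard's theorem, the critical values of a $C^1$ function of one variable form a null set. Choose a regular value $\lambda\in(0,|\mathbf x_0-\mathbf x_1|^2)$ and let $\mathcal C_2=\{|p-\mathbf x_1|^2\le\lambda\}$. The second leg then begins at a time $t_2$ with velocity $v_2\ne0$. Choose $\mathbf x_2\in\mathrm{Int}(\mathcal C_2)$ off the line $p(t_2)+\mathbb Rv_2$.

Let $p(t)$ now be the motion supplied for the second leg. For $t_*>t_2$ close to $t_2$, let $\nu$ be the unit vector along the component of $v_2$ orthogonal to $p(t_*)-\mathbf x_2$. By continuity, we can fix $t_*$ so that $\nu^T\dot p\ge c>0$ on $[t_2,t_*]$. Then $\ell(p)=\nu^T(p-\mathbf x_2)$ is negative along the motion on $[t_2,t_*)$ and zero at $t_*$.

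Let $D=2\max_{[t_2,t_*]}|p-\mathbf x_2|$, and define $\mathcal C_3$ by
$$h_3(p)=1-\frac{\ell(p)^2}{\varepsilon^2}-\frac{|p-\mathbf x_2|^2}{D^2}.$$
The second motion does not depend on $\varepsilon$. For small $\varepsilon$ we have $h_3(p(t_2))<0<h_3(p(t_*))$. The switch occurs at the first zero of $h_3$, where $\ell\le-\sqrt3\,\varepsilon/2$. There
$$\dot h_3\ge\sqrt3\,c/\varepsilon-O(1).$$
For small $\varepsilon$ this state has $\Omega>1$, so the third leg fails for any choice of $\mathbf x_3$. ∎

### Proof of Theorem 3

Put $\theta=1-r_0^2\in(\Theta,1)$, $\delta=h(\mathbf x)$, and
$$b_0(r,s)=F(1-r^2,2rs)-2s^2.$$

*Step 1: radial braking.* Along (6), the velocity $q=\dot\eta_0$ satisfies $\dot q=-F(\eta_0,q)$. At a zero of $q$ with $\eta_0>0$ we have $\dot q<0$. So an orbit starting with $\eta_0\ge0$ and $q>0$ peaks at the first zero of $q$.

Suppose that such an orbit starts at $(h,q)=(1-r^2,2rs)$ and has peak at most $\theta$. Until the peak, $F=\alpha_1'(\eta_0)q+\alpha_2(\eta_1)$ is positive and nonincreasing, because $\alpha_1$ is concave. Hence $q^2/2=\int F\,d\eta_0\le(\theta-h)F(h,q)$. Dividing by $r^2=1-h$ gives $2s^2\le\theta F$, that is,
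$$b_0(r,s)\ge(1-\theta)\,F(1-r^2,2rs).\tag{14}$$
This also holds when $s=0$.

In the variables $r=\sqrt{1-\eta_0}$ and $s=q/(2r)$, the cascade reads $\dot r=-s$, $\dot s=-b_0/(2r)$. Let $R_0(s)$, $s\ge0$, be the maximal solution of
$$R_0'=G(R_0,s),\qquad R_0(0)=r_0,\qquad G(r,s)=2rs/b_0(r,s),$$
in the region $\{0<r<1,\ b_0>0\}$. It is increasing, and its graph is an orbit with peak $\theta$.

By (F2), the peak of $(\eta_0,\eta_1)$ is at most $\eta_0+\Theta$. Thus $1-R_0^2\ge\theta-\Theta$. By (14), $b_0\ge(1-\theta)\alpha_2(\alpha_1(\theta-\Theta))>0$ on the graph. So $R_0$ is defined for all $s\ge0$, and $r_1:=\sup R_0<1$.

An orbit starting in $E=\{s\ge0,\ R_0(s)\le r\le1\}$ cannot cross this graph, so its peak is at most $\theta$. By (14), $b_0>0$ on $E\setminus\{(1,0)\}$. Also $b_0(r,0)>0$ for $0\le r<1$.

*Step 2: the set $\mathcal D$.* Let $\beta(s)=\alpha_2(r_0s)$. Since $\Theta<1$, Theorem 1(a) gives $\int^\infty s/\beta(s)\,ds<\infty$. Using (10), choose $M\ge2/r_0$ so that
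$$\beta(s)\ge16(s+2)^2\ \text{ for }s\ge M,\qquad\int_M^\infty\frac{8s\,ds}{\beta(s)}<\frac{1-r_1}2.$$
On $[0,M]$, let $R$ solve $R'=G(R,s)+\varepsilon$ with $R(0)=r_0$. Fix $\varepsilon>0$ so small that this solution exists and $R(M)<(1+r_1)/2$. By comparison, $R\ge R_0$ on $[0,M]$. Extend $R$ continuously by $R'=8s/\beta(s)$ for $s\ge M$. Then $R$ is increasing and $r_2:=\sup R<1$.

From now on $r=|y|$ and $s=|z|$. Define
$$\mathcal D=\{X\in\mathcal S:\ s\le2\kappa\ \text{ or }\ r\ge R(s)\}.$$
Handover states have $r=1$. States at rest have $s=\kappa|e|\le2\kappa$. This proves (a).

*Step 3: three inequalities.* We show that the following hold for small $\kappa\in(0,1)$.

- (i) $b>6\kappa s$ on $\mathcal D$.
- (ii) $B>3\kappa^2$ when $s=2\kappa$ and $r\le r_2$.
- (iii) $R'(s)(B-3\kappa^2)>s+2\kappa$ when $r=R(s)$, with either one-sided derivative at $s=M$.

We use $|e|\le2$ and the identity $2y^Te=\delta-h+|e|^2$.

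If $s\ge M$ and $r\ge r_0$, then $2rs+2\kappa y^Te\ge r_0s$. Therefore
$$b\ge\beta-2(s+2)^2\ge\tfrac78\beta,\qquad B-3\kappa^2\ge\tfrac7{16}\beta-2s-3\ge\tfrac38\beta.$$
This gives (i) and (iii) in that range.

On $\{r\le1,\ s\le M\}$, we have $b\to b_0(r,s)$ uniformly as $\kappa\to0$. This gives (ii). It also gives (iii) on $[0,M]$, because $R'b_0/(2R)=s+\varepsilon b_0/(2R)$ and $b_0$ has a positive minimum on that arc.

It remains to prove (i) for $s\le M$. Let $\lambda=\alpha_1'(\delta/2)$, which is positive because $\alpha_1$ is concave and strictly increasing on $[0,1]$. Let $Z=\{h<\delta/2,\ s<\lambda/8\}$, a neighborhood of $(r,s)=(1,0)$. By Step 1, $b_0$ has a positive minimum on the compact set
$$\big((E\cap\{s\le M\})\cup([0,1]\times\{0\})\big)\setminus Z.$$
If $2\kappa<\lambda/8$, every state of $\mathcal D$ with $s\le M$ and $(r,s)\notin Z$ has $(r,s)$ within $2\kappa$ of this set. So (i) holds outside $Z$ for small $\kappa$. In $Z$ we have $2r\ge1$ and $\alpha_1'(h)\ge\lambda$. For $\kappa\le\lambda/12$, this gives
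$$b\ge\lambda\big(s+\kappa|e|^2+\kappa\delta/2\big)-4s^2-4\kappa^2|e|^2>\lambda s/2\ge6\kappa s.$$
All restrictions on $\kappa$ depend only on the gains, $r_0$ and $\delta$.

*Step 4: feasibility.* The acceleration $a=\ddot y$ can be assigned freely, and $\dot V=z^Ta+\kappa s^2-\kappa^3|e|^2$. The constraints of (4) are therefore
$$z^Ta\le\tfrac12\kappa^3|e|^2-\kappa s^2-s\max\{B,\kappa s\},\tag{15}$$
$$2y^Ta\le F(h,\dot h)-2|\dot y|^2.\tag{16}$$
Consider a state of $\mathcal D$ other than $(\mathbf x,0)$. By (i), $B>\kappa s$.

If $z=0$, then $e\ne0$, and (15) is strict for every $a$. If $y=0$, the right side of (16) is at least $b>0$, so (16) is strict for every $a$. In either case, the other constraint can also be met strictly. If $y$ and $z$ are nonzero and do not point in opposite directions, the two open half-spaces intersect.

In the remaining case, $z=-sy/r$ with $r,s>0$. Then $\dot h=2rs+2\kappa y^Te$, and the right side of (16) is at least $b$. Both constraints are strict when
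$$\kappa s+B<y^Ta/r<b/(2r).$$
This interval is nonempty, since $\kappa s+B\le b/(2r)-\kappa s$. This proves (b).

*Step 5: invariance.* Consider a motion from $\mathcal D$ that satisfies both constraints. It stays in $\mathcal S$. We have $s\dot s=z^Ta+\kappa s^2-\kappa^2z^Te$. With (15), this gives, for $s\ge2\kappa$,
$$\dot s\le-(B-3\kappa^2),\qquad|\dot r|\le s+2\kappa.$$
Suppose that the motion is in $\mathcal D$ at $t_0$ and outside it on $(t_0,t_1]$. On that interval, $s>2\kappa$ and $r<R(s)$. At $t_0$, either $s=2\kappa$ and $r\le r_2$, or $r=R(s)$.

In the first case, (ii) and continuity make $s$ decrease just after $t_0$. In the second, (iii) and continuity make both $s$ and $R(s)-r$ decrease strictly just after $t_0$. Each is a contradiction, so the motion stays in $\mathcal D$. The bound on $V$ follows from $W\ge\kappa V$.

*Step 6: existence.* Strict feasibility is an open condition. The minimizer of a strictly convex QP with continuous data is continuous wherever its constraints are strictly feasible [15]. By Peano's theorem, closed-loop solutions exist on this open set. They continue for as long as they remain in a compact subset of it. For each $c>0$, the set $\mathcal D\cap\{c\le V\le V(0)\}$ is such a subset. A maximal solution can thus end in finite time only if $V\to0$. This proves (c). ∎

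### Proof of Lemma 2

Take $\mathbf x=0$ and $v=\dot p$, and write $\nabla_vV=P_3v+Qp$ with $P_3\succ0$. Choose $p$ and $\nu$ so that $\nu^Tp=1$ and $P_3^{-1}\nu$ is not parallel to $p$. Let $v=-P_3^{-1}(Qp+\lambda\nu)$. Fix $\lambda>0$ so large that $\nu^Tv<0$ and $v$ is not parallel to $p$.

Let $\Pi$ be the orthogonal projector onto $p^\perp$, and put $A=\nu\nu^T+\mu\Pi$ with $\mu>0$. Then $A\succ0$, $Ap=\nu$, $h(p)=0$ and $\dot h=-2\nu^Tv>0$. So $(p,v)$ is a handover state.

Since $\nabla_vV=-\lambda\nu$, the inequality $\dot V\le0$ bounds $\nu^T\dot v$ from below, independently of $\mu$. The barrier requires $2\nu^T\dot v\le F(0,\dot h)-2v^TAv$, and the right side tends to $-\infty$ as $\mu\to\infty$. ∎
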